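# Sample Complexity of Distributionally Robust Reinforcement Learning up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many simulator calls are needed to learn an $\epsilon$-optimal robust policy in a tabular, non-stationary MDP with $S$ states, $A$ actions and horizon $H$. Xu, Panaganti and Kalathil (2023) proved an $\tilde O(SAH^5/\epsilon^2)$ bound for their Robust Phased Value Learning (RPVL) algorithm under total variation, chi-square, Kullback-Leibler and Wasserstein uncertainty. For each of the four sets, we determine the minimax error of non-adaptive learning up to a universal constant and show that RPVL attains it. The answer contains a term specific to robustness: at every step, the learner pays for the information that the adversary can put into the next state. We also give an adaptive algorithm that beats every non-adaptive one by a factor of up to $\log A$. It is minimax optimal among all algorithms for Kullback-Leibler sets of any radius and for chi-square sets of bounded radius.

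## 1 Introduction

A policy trained on a simulator is eventually run on a system that the simulator describes only approximately. Distributionally robust reinforcement learning (DR-RL) allows for this by scoring a policy on the worst model within distance $\rho$ of the simulator (Iyengar, 2005; Nilim and El Ghaoui, 2005). We ask: *exactly how many simulator calls does it take to optimize this score to accuracy $\epsilon$, with probability $1-\delta$?*

| Set | Xu et al. (2023) | Best later bound | This work: $\epsilon^2M(\epsilon)$ | This work: $\kappa$ |
|---|---|---|---|---|
| TV | $H^5$ | $H^3\min\{H,1/\rho\}$ | $H^2\min\{H,1/\rho\}$ | $\rho\log S$ |
| Chi-square | $\frac{(1+\rho)^2H^5}{(\sqrt{1+\rho}-1)^2}$ | $H^4(1+H\max\{\sqrt\rho,\rho\})$ | $H^3(1+\rho H)$ | $\log\min\{1+\rho,S\}$ |
| KL | model dependent | model dependent | $H^3(1+\rho He^{\rho H^2/\epsilon})$ | $\min\{\rho,\log S\}$ |
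| Wasserstein | $H^5/\alpha^2$ | none known to us | $H^2B(1+\beta B)$ | $\beta\log S$ |

**Table 1.** Earlier entries are to be multiplied by $SA/\epsilon^2$ and by logarithmic factors. Our upper and lower bounds are of order $SA\,M\cdot\big(H\log A+H\kappa+\log(S/\delta)\big)$. The parameters $\alpha,\beta,B$ are defined in Section 2. The later chi-square entry is a discounted result, converted as in Xu et al. (2023): replace $(1-\gamma)^{-1}$ by $H$ and multiply by $H$.

Our starting point is Xu et al. (2023), whose setting we keep. For total variation (TV), the single-agent case of Shi et al. (2024) settles the finite-horizon problem up to logarithms. For discounted problems, Shi et al. (2025) do the same for TV and give chi-square bounds that differ by up to the square root of the horizon. Wang et al. (2026) give the sharpest Kullback-Leibler (KL) bounds we know, which depend on the smallest positive transition probability $p_{\min}$. Zurek and Chen (2026) obtain rates that are sharp up to constants for non-robust discounted and average-reward problems. We know of no published result of that precision for robust MDPs.

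**Our Contributions:**

(1) We prove upper bounds for RPVL and matching lower bounds for all non-adaptive algorithms, with no logarithmic slack. The Wasserstein bound improves that of Xu et al. by a factor of order at least $H^2$. The chi-square bound improves the converted bound of Shi et al. (2025) by up to $\sqrt H$. The KL bound answers the question of Xu et al. about a problem-independent guarantee.

(2) We identify the robustness term $H\kappa$ and show that even adaptive algorithms cannot avoid it. For TV with a constant radius, it makes the leading term grow as $S\log S$. For chi-square with $2\le\rho\le S$, it makes the cost grow as $\rho\log\rho$.

(3) We give an adaptive variant, Lazy RPVL, which removes the term $H\log A$, and we prove lower bounds for all algorithms.

*Remark 1 (Scope).* The TV and Wasserstein lower bounds require $\rho\le1/2$ and $\beta\le1/2$ respectively, and the latter is for a worst-case metric. For KL, the bounds match up to a constant factor in $\epsilon$. They do not replace the $p_{\min}$ bounds, which can be smaller when $p_{\min}$ is large. For adaptive algorithms, a gap remains in some regimes (Remark 3).

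## 2 Preliminaries and Problem Formulation

**Notations:** $c$ and $C$ are positive universal constants that may change between occurrences. For a distribution $P$ and a vector $V$, $PV$ is the mean and $\mathrm{Var}_P(V)$ the variance. We write $\mathrm{sp}(V)=\max V-\min V$, and $\mathrm{kl}$ for the KL divergence between Bernoulli laws.

**Robust Markov Decision Process:** The state space $\mathcal S$ has size $S\ge2$ and the action space $\mathcal A$ has size $A\ge2$. The rewards $r_h(s,a)\in[0,1]$, $h\in[H]$, are known. The nominal transition laws $P^o_{h,s,a}$ are unknown. The uncertainty set is $\mathcal P=\bigotimes_{h,s,a}\mathcal B(P^o_{h,s,a})$, where $\mathcal B(P)$ is a ball of radius $\rho>0$ around $P$.

**Choices of Uncertainty Sets:** $\mathcal B(P)$ consists of the distributions $Q$ such that:

(i) *Total variation:* $\frac12\|Q-P\|_1\le\rho$, where $\rho\le1$.

(ii) *Chi-square:* $\chi^2(Q\|P)=\sum_s(Q(s)-P(s))^2/P(s)\le\rho$.

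(iii) *Kullback-Leibler:* $\mathrm{KL}(Q\|P)\le\rho$.

(iv) *Wasserstein:* some coupling of $P$ and $Q$ has $\mathbb E\,d^p(s,s')\le\rho^p$, where $d$ is a metric on $\mathcal S$ and $p\ge1$.

In (iv), let $d_{\min}$ and $d_{\max}$ be the smallest and largest distances between distinct states, and put
$$\alpha=\min\{1,(\rho/d_{\max})^p\},\qquad\beta=\min\{1,(\rho/d_{\min})^p\},\qquad B=\min\{H,1/\alpha\}.$$
The adversary can always move mass $\alpha$ and can never move more than $\beta$. TV is the case of the discrete metric with $p=1$, so that $\alpha=\beta=\rho$. For chi-square and KL we put $B=H$.

**Robust Dynamic Programming:** Policies are deterministic and Markov. Let $V^{\pi,Q}_h$ be the value of $\pi$ in the model $Q$. Set $V^\pi_h=\min_{Q\in\mathcal P}V_h^{\pi,Q}$, $V_h^*=\max_\pi V_h^\pi$ and $L_PV=\min_{Q\in\mathcal B(P)}QV$. By Iyengar (2005),
$$V^*_h(s)=\max_a\{r_h(s,a)+L_{P^o_{h,s,a}}V^*_{h+1}\},\qquad V^*_{H+1}=0,$$
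and a greedy policy $\pi^*$ is optimal from every state.

**Learning:** A simulator call at $(h,s,a)$ returns an independent draw from $P^o_{h,s,a}$. An algorithm is *correct* if, on every instance, its output satisfies $\|V_1^*-V_1^{\hat\pi}\|_\infty\le\epsilon$ with probability at least $1-\delta$. Its *budget* $N_{\rm total}$ is the largest number of calls it can make. It is *non-adaptive* if the number of calls at each triple is a constant fixed in advance. These constants need not be equal.

With $M(\epsilon)$ and $\kappa$ as in Table 1, we write
$$K=H(1+\kappa)+\log(S/\delta).$$

## 3 Algorithm and Sample Complexity

A *batch* at $(h,s,a)$ consists of $N$ fresh samples. If $\hat P$ is their empirical law, the *batch estimate* is $r_h(s,a)+L_{\hat P}\hat V_{h+1}$. RPVL draws one batch per triple and maximizes over actions. Our variant keeps retesting the action that currently looks best.

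> **Algorithm 1: Lazy RPVL**
>
> **Input:** batch size $N$ and number of rounds $R$. Set $\hat V_{H+1}=0$.
>
> For $h=H,\dots,1$ and each $s\in\mathcal S$:
> 1. Give each action the score $Z_a=+\infty$ and the counter $l_a=0$.
> 2. Take an action $a$ of largest score. If $l_a=R$, set $\hat\pi_h(s)=a$ and $\hat V_h(s)=Z_a$, and go to the next state.
> 3. Otherwise increase $l_a$ by one and draw $2l_a-1$ batches at $(h,s,a)$. Replace $Z_a$ by the smaller of $Z_a$ and the median of their estimates. Return to line 2.
>
> **Output:** $\hat\pi$.

To break ties, each batch estimate carries an independent uniform label, and comparisons are lexicographic. For $R=1$ the algorithm is RPVL, with $N_{\rm total}=NSAH$.

### 3.1 Sample Complexity Results

All upper bounds hold for $\epsilon\in(0,H]$ and $\delta\in(0,1)$. **All lower bounds assume $S,H\ge4$, $\epsilon\le cH$ and $\delta\le c$.**

**Theorem 1 (TV uncertainty set).** *Let*
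$$N_{\rm TV}=\frac{SAH^2\min\{H,1/\rho\}}{\epsilon^2}\Big(H\log A+\rho H\log S+\log\frac S\delta\Big).$$
*RPVL is correct if $N_{\rm total}\ge CN_{\rm TV}$. If $\rho\le1/2$, every correct non-adaptive algorithm has $N_{\rm total}\ge cN_{\rm TV}$.*

**Theorem 2 (Chi-square uncertainty set).** *For any $\rho>0$, let*
$$N_\chi=\frac{SAH^3(1+\rho H)}{\epsilon^2}\Big(H\log A+H\log\min\{1+\rho,S\}+\log\frac S\delta\Big).$$
*RPVL is correct if $N_{\rm total}\ge CN_\chi$. Every correct non-adaptive algorithm has $N_{\rm total}\ge cN_\chi$.*

**Theorem 3 (KL uncertainty set).** *For any $\rho>0$, let*
$$N_{\rm KL}(\epsilon)=\frac{SAH^3\big(1+\rho He^{\rho H^2/\epsilon}\big)}{\epsilon^2}\Big(H\log A+\log\frac S\delta\Big).$$
*RPVL is correct if $N_{\rm total}\ge N_{\rm KL}(c\epsilon)$. Every correct non-adaptive algorithm has $N_{\rm total}\ge N_{\rm KL}(C\epsilon)$.*

So a problem-independent KL bound exists, and it must be exponential in $\rho H^2/\epsilon$. Slow rates caused by rare outcomes were found in single-stage problems by Duchi and Namkoong (2021).

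**Theorem 4 (Wasserstein uncertainty set).** *Let*
$$N_{\rm W}=\frac{SAH^2B(1+\beta B)}{\epsilon^2}\Big(H\log A+\beta H\log S+\log\frac S\delta\Big).$$
*For every metric, RPVL is correct if $N_{\rm total}\ge CN_{\rm W}$. For all $0<\alpha\le\beta\le1/2$, there is a metric with these parameters for which every correct non-adaptive algorithm has $N_{\rm total}\ge cN_{\rm W}$.*

*Remark 2.* A union bound over triples would replace each bracket by $H\log(SAH/\delta)$. The theorems say which parts of this are needed. The $\log H$ is not needed, and $\log(1/\delta)$ is paid once rather than $H$ times. Of $\log S$, only the portion $\kappa$ is paid at every step.

**Theorem 5 (Adaptive sampling).** *For each of the four sets, Algorithm 1, tuned and truncated as in Appendix B.7, is correct with*
$$N_{\rm total}\le C\,SAK\,M(c\epsilon).$$
*Under the conditions of the lower bounds in Theorems 1–4, every correct algorithm has*
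$$N_{\rm total}\ge c\,S(AH+K)\,M(C\epsilon).$$
*For chi-square and KL, it also has $N_{\rm total}\ge c\,SA\log(S/\delta)\,M(C\epsilon)$.*

*Remark 3.* The bounds of Theorem 5 match in these cases:

- for KL at every radius, by (9) below;
- for chi-square when $\rho=O(1)$;
- for all four sets when $A=O(1)$ or $K=O(H)$.

Otherwise they differ by a factor of order at most $\min\{A,K/H\}$, and we do not close this gap. When $K=O(H)$, adaptivity saves a factor of order exactly $\log A$.

## 4 Sample Complexity Analysis

We state the main steps here and prove them in Appendix B.

*Step 1: one backup, without covering numbers.* Call a random variable $T\ge0$ **light** if $\mathbb Ee^T\le3$. Define
$$\omega(x)=\begin{cases}\sqrt{\beta x}+x&\text{(TV, Wasserstein)},\\ \sqrt{\rho x}+x&\text{(chi-square)},\\ \lambda_0\rho+e^{1/\lambda_0}(\sqrt{\rho x}+x)&\text{(KL)},\end{cases}$$
where $\lambda_0>0$ is a free parameter of the analysis. In each case $\omega$ is concave and increasing, and $\omega(x)\ge x$.

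**Proposition 1.** *Fix $P$ and $V$ with $\mathrm{sp}(V)\le B$. Let $\hat P$ be the empirical law of $N$ draws from $P$. There is a light function $T$ of the sample such that, for all $Q\in\mathcal B(P)$,*
$$|L_{\hat P}V-L_PV|\le C\Big(\sqrt{\mathrm{Var}_Q(V)\,T/N}+B\,\omega(T/N)\Big).$$

*Step 2: summing along adversarial paths.* We do not require every backup to be accurate. The danger is then that the worst-case model steers the trajectory towards the inaccurate ones. We bound this selection effect by information, in the spirit of Russo and Zou (2016).

**Proposition 2.** *Let $\mathcal F_{H+1}\subseteq\dots\subseteq\mathcal F_1$ be $\sigma$-fields and let $\theta>0$. Let $U_h(s)\ge0$ be $\mathcal F_h$-measurable, with $\mathbb E[e^{\theta U_h(s)}\mid\mathcal F_{h+1}]\le u$. Fix nonempty sets $\mathcal A_{h,s}\subseteq\mathcal A$ of size at most $J$. With probability at least $1-\delta$,*
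$$\mathbb E^{\pi,Q}\sum_{h=1}^HU_h(s_h)\le\frac{H\kappa+H\log(2Ju)+\log(S/\delta)}{\theta}$$
*for all initial states, all $Q\in\mathcal P$ and all $\pi$ with $\pi_h(s)\in\mathcal A_{h,s}$. Here $\mathbb E^{\pi,Q}$ averages over the trajectory only.*

*Step 3: error and cost.* We combine these steps with the total variance argument of Azar et al. (2013) and the span contraction used for TV by Shi et al. (2024, 2025).

**Proposition 3.** *Let $\epsilon\le H$ and suppose that $HN\ge(K+R^{-1}H\log A)M(\epsilon)$. Then Algorithm 1 satisfies $\|V_1^*-V_1^{\hat\pi}\|_\infty\le C\epsilon$ with probability at least $1-2\delta/3$.*

**Proposition 4.** *With probability at least $1-\delta/3$, Algorithm 1 draws at most $12SAH+4R^22^R\big(SH+\log(3/\delta)\big)$ batches.*

That adaptivity removes $\log A$ in bandits is due to Even-Dar et al. (2006). Li, Fan and Hong (2023) analyze greedy selection through running minima. Our version, with fresh medians, ties each action's error to its own variance. It also makes overestimates rare enough to withstand later maximizations.

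*Step 4: lower bounds.* We reduce from the following **array problem**. Each cell $\sigma$ of an array with $m$ rows and $\ell$ columns holds Bernoulli arms $0,\dots,A-1$ and an unknown best arm $\theta_\sigma$. The arm means lie in $\{p_0,p_1,p_2\}\subset(0,1)$, and $\mathrm{kl}(p_i\|p_j)\le k$ for all $i,j$. There are two types of instance:

- *Type I:* arm $\theta_\sigma$ has mean $p_0$, and all others have mean $p_1$.
- *Type II:* arm $0$ has mean $p_1$, arm $\theta_\sigma$ has mean $p_0$ if $\theta_\sigma\ne0$, and all others have mean $p_2$.

For one cell, these are the instances of Auer et al. (2002) and Mannor and Tsitsiklis (2004).

An algorithm pulls arms and then names one arm per cell. A cell is *wrong* if the named arm is not $\theta_\sigma$. The rows are split into *bands* of size $g$, and the columns into consecutive *blocks* of size $b$. The loss is
$$\Gamma=\max_{\rm bands}\ \sum_{\rm blocks}\ \max_{\text{rows of the band}}\#\{\text{wrong cells of that row in that block}\}.$$
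The inner maximum represents the adversary's choice of row. Put $K'=\ell+(\ell/b)\log g+\log(m/\delta)$.

**Proposition 5.** *There is a universal $c_0>0$ with the following property. If $\delta\le c_0$, an algorithm making at most $n$ pulls has $\mathbb P(\Gamma\ge c_0\ell)>\delta$ on some instance in each of these cases:*

*(a) type I, and $nk\le c_0m(A\ell+K')$;*

*(b) type I, the algorithm is non-adaptive, and $nk\le c_0mA(\ell\log A+K')$;*

*(c) type II, and $nk\le c_0mAK'$.*

**Proposition 6.** *Under the conditions of each lower bound in Theorems 1–4, there is an array problem with*
$$m\ge S/4,\qquad\ell\ge H/8,\qquad K'\ge cK,\qquad1/k\ge cM(C\epsilon)$$
*whose type I instances embed in robust MDPs as follows. Cells are pairs $(h,s)$ and arms are actions. A simulator call at a cell is a pull, and the rest of the MDP is the same for all instances. Every policy with $\Gamma\ge c_0\ell$ has $\|V^*_1-V_1^\pi\|_\infty>\epsilon$.*

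*For chi-square and KL, the same holds for type II, with $K'\ge c\log(S/\delta)$ in place of $K'\ge cK$.*

## 5 Conclusion

For four standard uncertainty sets, RPVL is optimal among non-adaptive algorithms up to universal constants. Its cost is governed by two quantities: the sensitivity $M$ of the robust value, and the information $\kappa$ available to the adversary at each step. The main open question is whether adaptive algorithms must pay the term $H\kappa$ for every action.

## References

- Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Azar, M. G., Munos, R., Kappen, H. (2013). Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning.*
- Boucheron, S., Lugosi, G., Massart, P. (2013). *Concentration Inequalities.* Oxford.
- Duchi, J., Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.*
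- Even-Dar, E., Mannor, S., Mansour, Y. (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR.*
- Feige, U., Raghavan, P., Peleg, D., Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.*
- Gao, R., Kleywegt, A. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Math. Oper. Res.*
- Iyengar, G. (2005). Robust dynamic programming. *Math. Oper. Res.*
- Li, Z., Fan, W., Hong, L. J. (2023). The (surprising) sample optimality of greedy procedures for large-scale ranking and selection. arXiv:2303.02951.
- Mannor, S., Tsitsiklis, J. (2004). The sample complexity of exploration in the multi-armed bandit problem. *JMLR.*
- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*
- Nilim, A., El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*
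- Russo, D., Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS.*
- Shi, L., Li, G., Wei, Y., Chen, Y., Geist, M., Chi, Y. (2025). The curious price of distributional robustness in reinforcement learning with a generative model. arXiv:2305.16589, revised version.
- Shi, L., Mazumdar, E., Chi, Y., Wierman, A. (2024). Sample-efficient robust multi-agent reinforcement learning in the face of environmental uncertainty. arXiv:2404.18909.
- Shorack, G., Wellner, J. (1986). *Empirical Processes with Applications to Statistics.* Wiley.
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Wang, Y., Deng, Z., Bastian, N. D., Zou, S. (2026). Improved sample complexity of robust reinforcement learning with KL uncertainty sets. arXiv:2611.33592.
- Xu, Z., Panaganti, K., Kalathil, D. (2023). Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*; arXiv:2303.02783.
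- Zurek, M., Chen, Y. (2026). Bellman residual bracketing: resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566.

# Supplementary Materials

## A Technical Results

We use the following standard facts (Boucheron et al., 2013; Massart, 1990; Shorack and Wellner, 1986; Tsybakov, 2009).

**(F1)** Let $\bar X$ be the mean of $N$ i.i.d. $[0,1]$-valued variables with mean $\mu$ and variance at most $v$. Then $\inf_{t>0}\mathbb Ee^{t(\pm(\bar X-\mu)-z)}\le\exp\big(-Nz^2/(2v+2z/3)\big)$. For Bernoulli variables, $\mathbb P(N\,\mathrm{kl}(\bar X\|\mu)>t)\le2e^{-t}$.

**(F2)** Let $G$ be the empirical distribution function of $N$ uniform variables on $[0,1]$. Then $\mathbb P(\sup_u|G(u)-u|>z)\le2e^{-2Nz^2}$, and $(G(u)-u)/(1-u)$ is a martingale on $[0,1)$.

**(F3)** $Qf\le\mathrm{KL}(Q\|P)+\log Pe^f$ for every $f$.

**(F4)** $\|\sqrt P-\sqrt Q\|_2^2\le\min\{\|P-Q\|_1,\mathrm{KL}(Q\|P)\}$, and $\frac12\|P-Q\|_1^2\le\mathrm{KL}(Q\|P)\le\log(1+\chi^2(Q\|P))$.

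Averages of light variables are light, by Jensen's inequality. A variable with $\mathbb P(T>t)\le2e^{-2t}$ for all $t>0$ is light. In particular, suppose that $Z\ge0$ satisfies
$$\mathbb P(Z>z)\le2\exp\Big(-\frac{Nz^2}{10(v+z)}\Big)\quad\text{for all }z>0.\tag{1}$$
Then $T=NZ^2/(20(v+Z))$ is light, where $0/0=0$. Solving for $Z$ gives
$$Z\le C\big(\sqrt{vT/N}+T/N\big).\tag{2}$$

**Lemma 1.** *Let $\mathcal C$ be a family of subsets of $\mathcal S$, totally ordered by inclusion. Then*
$$Z=\sup\big\{|\hat P(E)-P(E)|:E\in\mathcal C,\ \min\{P(E),\hat P(E)\}\le\beta\big\},$$
*with $\sup\emptyset=0$, satisfies (1) with $v=\beta$.*

*Proof.* Order the states so that the sets in $\mathcal C$ are initial segments. By the quantile transform, we may take $\hat P(E)=G(P(E))$. Put $w=\beta+z$. If $w>1/2$, the claim follows from (F2).

Let $w\le1/2$, and suppose that a set $E$ witnesses $Z>z$. Either $P(E)\le w$, or $G(w)\le\hat P(E)\le\beta$. In both cases $\sup_{u\le w}|G(u)-u|\ge z$. Apply Doob's inequality to the exponentials of the martingale in (F2), and then (F1) at deviation $(1-w)z\ge z/2$. The probability is at most $2\exp(-Nz^2/(8w+4z/3))$, which gives (1). ∎

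## B Proof of the Theorems

### B.1 Proof of Proposition 1

By translation and scaling, assume that $V$ takes values in $[0,1]$ and $B=1$. Write $L_PV=PV-\Psi(P)$.

For the linear part, (F1) and (2) give a light $T_1$ with
$$|(\hat P-P)V|\le C\big(\sqrt{\mathrm{Var}_P(V)T_1/N}+T_1/N\big).$$
For $Q\in\mathcal B(P)$,
$$\sqrt{\mathrm{Var}_P(V)}\le\|\sqrt P\,(V-QV)\|_2\le\sqrt{\mathrm{Var}_Q(V)}+\|\sqrt P-\sqrt Q\|_2.$$
By (F4), the last term is at most $\sqrt{2\beta}$ for TV and Wasserstein, and at most $\sqrt\rho$ otherwise. It therefore suffices to find a light $T_2$ with $|\Psi(\hat P)-\Psi(P)|\le C\omega(T_2/N)$, and to take $T=(T_1+T_2)/2$.

**Total variation and Wasserstein.** Linear programming duality (see also Gao and Kleywegt, 2023) gives
$$\Psi(P)=\min_{\lambda\ge0}\{\lambda\rho^p+Pg_\lambda\},\qquad g_\lambda(s)=\max_{s'}\{V(s)-V(s')-\lambda d^p(s,s')\}\in[0,1].$$
The function $\lambda\mapsto g_\lambda(s)$ is nonincreasing, with right derivative at most $-d_{\min}^p$ wherever it is positive. At a minimizer $\lambda$, the objective has nonnegative right derivative, so $P(g_\lambda>0)\le\beta$. Likewise $\hat P(g_{\hat\lambda}>0)\le\beta$ at a minimizer $\hat\lambda$ for $\hat P$. Moreover,
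$$(\hat P-P)g_{\hat\lambda}\le\Psi(\hat P)-\Psi(P)\le(\hat P-P)g_\lambda.$$
For each $y\in[0,1]$, the sets $\{g_{\lambda'}>y\}$, $\lambda'\ge0$, are nested. Let $Z_y$ be the variable of Lemma 1 for this family. Integrating over level sets gives $|\Psi(\hat P)-\Psi(P)|\le\int_0^1Z_y\,dy$. Let $T^{(y)}$ be the light variable in (2) for $Z_y$. By concavity, $T_2=\int_0^1T^{(y)}dy$ has the required property.

**Chi-square and KL.** Let $f(w)=(w-1)^2$ or $f(w)=w\log w-w+1$ respectively, and let
$$\psi_\lambda(u)=\max_{w\ge0}\{(1-w)u-\lambda f(w)\}.$$
The maximizer is $w_\lambda(u)=(1-u/(2\lambda))_+$ or $e^{-u/\lambda}$ respectively, and $\psi_\lambda'=1-w_\lambda$. Apply the definition of $\psi_\lambda$ to $w=dQ/dP'$ with $Q\in\mathcal B(P')$. This gives, for every distribution $P'$ and every $\eta$,
$$\Psi(P')\le\lambda\rho+P'\psi_\lambda(V-\eta).\tag{3}$$

For each $\lambda>0$ there is a unique $\eta\in[0,1]$ with $Pw_\lambda(V-\eta)=1$, and it is continuous in $\lambda$. With this choice, $Pf(w_\lambda(V-\eta))$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. Given $\lambda_0>0$, take the least $\lambda\ge\lambda_0$ for which this quantity is at most $\rho$. Then either it equals $\rho$ or $\lambda=\lambda_0$.

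Write $w(y)=w_\lambda(y-\eta)$. Since $w(V)P\in\mathcal B(P)$,
$$\Psi(P)\ge P[(1-w(V))(V-\eta)]=P\psi_\lambda(V-\eta)+\lambda Pf(w(V))\ge P\psi_\lambda(V-\eta)+(\lambda-\lambda_0)\rho.$$
Let $F$ and $F'$ be the distribution functions of $V$ under $P$ and $P'$. Subtracting from (3) and integrating by parts,
$$\Psi(P')-\Psi(P)\le\lambda_0\rho+\int_0^1|1-w(y)|\,|F(y)-F'(y)|\,dy.\tag{4}$$

Let $\zeta^2=(\sqrt F-\sqrt{F'})^2+(\sqrt{1-F}-\sqrt{1-F'})^2$ and $\bar\zeta^2=\int_0^1\zeta(y)^2dy$. Factoring a difference of squares gives
$$|F-F'|\le2\zeta\sqrt{\min\{F,1-F\}}+\zeta^2.$$
Put $\nu=P(w(V)-1)^2$ and $W=\max_{[0,1]}|w-1|$. The function $w$ is nonincreasing and $w(\eta)=1$. So $|w(V)-1|\ge|w(y)-1|$ holds on $\{V\le y\}$ when $y\le\eta$, and on $\{V>y\}$ when $y>\eta$. Hence $(w(y)-1)^2\min\{F(y),1-F(y)\}\le\nu$, and (4) yields
$$\Psi(P')-\Psi(P)\le\lambda_0\rho+2\sqrt\nu\,\bar\zeta+W\bar\zeta^2.$$

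- For chi-square, $\nu\le\rho$ and $W\le1/\lambda_0$. Minimizing over $\lambda_0$ gives the bound $4\sqrt\rho\,\bar\zeta$.
- For KL, $W\le e^{1/\lambda_0}$. Also $\nu\le2e^{1/\lambda_0}\rho$, because $f''\ge e^{-1/\lambda_0}$ on the range of $w$.

Both resulting bounds are deterministic and symmetric in $P$ and $P'$. They therefore bound $|\Psi(\hat P)-\Psi(P)|$ when $P'=\hat P$. By (F1) and (F4), each $N\zeta(y)^2/2$ is then light, and so is $T_2=N\bar\zeta^2/2$. ∎

### B.2 Proof of Proposition 2

We first show that for each $P$ there is a distribution $\bar P$ with
$$\mathrm{KL}(Q\|\bar P)\le\kappa+\log2\quad\text{for all }Q\in\mathcal B(P).\tag{5}$$
For chi-square and KL, take $\bar P=P$ or the uniform law, and use (F4). For TV and Wasserstein, take $\bar P(s)=P(s)/2+1/(2S)$. Split $Q=Q_1+Q_2$ with $Q_1=\min\{P,Q\}$, so that $Q_2$ has mass at most $\beta$. The log-sum inequality gives
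$$\mathrm{KL}(Q\|\bar P)\le\sum_sQ_1(s)\log\frac{2Q_1(s)}{P(s)}+\sum_sQ_2(s)\log(2SQ_2(s))\le\log2+\beta\log S.$$

Now set $W_{H+1}=0$ and
$$W_h(s)=U_h(s)+\max_{a\in\mathcal A_{h,s}}\ \max_{Q\in\mathcal B(P^o_{h,s,a})}QW_{h+1}.$$
Then $W_1(s)$ dominates every expected path sum in the statement that starts at $s$. By (F3) and (5),
$$e^{\theta W_h(s)}\le2e^\kappa e^{\theta U_h(s)}\sum_{a\in\mathcal A_{h,s}}\bar P_{h,s,a}\,e^{\theta W_{h+1}}.$$
The laws $\bar P_{h,s,a}$ are deterministic, and $W_{h+1}$ is $\mathcal F_{h+1}$-measurable. Conditioning and induction give $\mathbb Ee^{\theta W_1(s)}\le(2Jue^\kappa)^H$. Markov's inequality and a union bound over $s$ finish the proof. ∎

### B.3 Proof of Proposition 3

Imagine that all $R$ rounds of batches are drawn in advance at every triple. Let $\mathcal F_h$ be generated by the batches and labels of steps $h,\dots,H$. At a given $(h,s)$, let $X_{a,l}$ be the median estimate of round $l$ for action $a$. The score $Z_a$ is always at least $\min_{l\le R}X_{a,l}$, with equality once $l_a=R$. Hence
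$$\hat V_h(s)=\max_a\min_{l\le R}X_{a,l},\quad\text{attained at }a=\hat\pi_h(s).\tag{6}$$

**Span.** Each $\hat V_h(s)$ is a batch estimate. So $0\le\hat V_h\le H-h+1$ and $\min\hat V_h\ge\min\hat V_{h+1}$. For TV and Wasserstein, the adversary can move an $\alpha$ fraction of any law to a minimizer of $\hat V_{h+1}$. This gives $\mathrm{sp}(\hat V_h)\le1+(1-\alpha)\mathrm{sp}(\hat V_{h+1})$. Thus $\mathrm{sp}(\hat V_h)\le B$ in all cases.

**Local errors.** Condition on $\mathcal F_{h+1}$. Proposition 1, with $V=\hat V_{h+1}$, assigns independent light variables to the batches at $(h,s)$. Let $T_{a,l}$ be the median of the $2l-1$ variables of round $l$. A majority of that round's estimates obey the bound of Proposition 1 with $T=T_{a,l}$, so $X_{a,l}$ obeys it too.

The quantity $e^{lT_{a,l}}$ is at most the sum of $\prod_{i\in I}e^{T_i}$ over the $l$-element subsets $I$ of the round. So $\mathbb Ee^{lT_{a,l}}\le12^l$. Define
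$$U_h^+(s)=\max_aT_{a,R},\qquad U_h^-(s)=\max_{l\le R}T_{\pi_h^*(s),l}.$$
Then $\mathbb Ee^{RU^+}\le12^RA$. Also $\mathbb P(U^->t)\le\min\{1,\sum_l(12e^{-t})^l\}\le24e^{-t}$, so $\mathbb Ee^{U^-/2}\le25$.

Apply Proposition 2 to $U^+$ with $\theta=R$ and $\mathcal A_{h,s}=\mathcal A$. Apply it to $U^-$ with $\theta=1/2$ and $\mathcal A_{h,s}=\{\pi_h^*(s)\}$. Put $x=1/M(\epsilon)$. By the assumption on $N$, with probability at least $1-2\delta/3$,
$$\mathbb E^{\hat\pi,Q}\sum_hU_h^+(s_h)\le CHNx,\qquad\mathbb E^{\pi^*,Q}\sum_hU_h^-(s_h)\le CHNx\tag{7}$$
for all $Q\in\mathcal P$ and all initial states. We work on this event.

**Two trajectories.** Fix an initial state $s$. We use two choices of $(\pi,Q,U)$. For either one, let $Q_h$ be the transition law at $(h,s_h,\pi_h(s_h))$, let $r_h$ be the reward there, and set
$$\xi_h=\hat V_h(s_h)-Q_h\hat V_{h+1},\qquad\phi_h=C\Big(\sqrt{\mathrm{Var}_{Q_h}(\hat V_{h+1})\,U_h(s_h)/N}+B\,\omega(U_h(s_h)/N)\Big).$$
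With $\mathbb E=\mathbb E^{\pi,Q}$, let $\Phi=\mathbb E\sum_h\phi_h$ and $\Sigma=\mathbb E\sum_h\mathrm{Var}_{Q_h}(\hat V_{h+1})$. Telescoping gives $\mathbb E\sum_h\xi_h=\hat V_1(s)$.

- Take $\pi=\pi^*$ and $U=U^-$, and let $Q$ attain each $L_{P^o_{h,s,a}}\hat V_{h+1}$. By (6), $\xi_h\ge r_h-\phi_h$. Hence $\hat V_1(s)\ge V_1^{\pi^*,Q}(s)-\Phi\ge V_1^*(s)-\Phi$. Also $(\xi_h)_+\le\xi_h+\phi_h$.
- Take $\pi=\hat\pi$ and $U=U^+$, and let $Q$ be a worst model for $\hat\pi$. By (6), $\xi_h\le r_h+\phi_h$. Hence $\hat V_1(s)\le V_1^{\hat\pi}(s)+\Phi$. Also $(\xi_h)_+\le1+\phi_h$.

In both cases $\mathbb E\sum_h(\xi_h)_+\le H+\Phi$. It remains to show that $\Phi\le C\epsilon$.

Let $\bar V_h=\hat V_h-\min\hat V_h\in[0,B]$. Since $\bar V_{H+1}=0$ and $\min\hat V_h\ge\min\hat V_{h+1}$,
$$\Sigma\le\mathbb E\sum_h\big[\bar V_h(s_h)^2-(Q_h\bar V_{h+1})^2\big]\le2B\,\mathbb E\sum_h(\xi_h)_+\le2B(H+\Phi).$$
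Cauchy–Schwarz, the concavity of $\omega$ and (7) give $\Phi\le C(\sqrt{\Sigma Hx}+HB\omega(x))$. Substitute the bound on $\Sigma$, absorb $\Phi/2$, and use $x\le\omega(x)$ to get
$$\Phi\le C\big(H\sqrt{Bx}+HB\,\omega(x)\big).\tag{8}$$

**Substitution.** Always $H\sqrt{Bx}\le\epsilon$ and $HBx\le\epsilon^2/H\le\epsilon$. For TV and Wasserstein, $HB\sqrt{\beta x}\le\epsilon$; for TV this uses $\beta B\le1$. For chi-square and KL, $H^2\sqrt{\rho x}\le\epsilon$. This settles all cases except KL.

For KL, put $y=\rho H^2/\epsilon$ and $1/\lambda_0=\max\{1,y/2\}$, so that $H^2\lambda_0\rho\le2\epsilon$. If $y\le2$, we are done. Otherwise $x\le\epsilon^2e^{-y}/(\rho H^4)$ gives $H^2e^{y/2}(\sqrt{\rho x}+x)\le2\epsilon$. ∎

### B.4 Proof of Proposition 4

Fix $(h,s)$ and condition on $\mathcal F_{h+1}$. A batch estimate takes finitely many values and has a uniform label. So each action has a threshold $\mu_a\in\mathbb R\times[0,1]$ that a labelled estimate reaches with probability exactly $1/2$. The events $\{X_{a,l}\ge\mu_a\}$ are independent, and each has probability $1/2$.

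Call $a$ *lucky* if all $R$ of its events occur, which has probability $2^{-R}$. List the actions in decreasing order of $\mu_a$. Let $J$ be the position of the first lucky action, with $J=A$ if there is none. Let $G_a$ be the first round with $X_{a,l}<\mu_a$, with $G_a=R$ if there is none.

The largest score never falls below the threshold of a lucky action. An action listed after position $J$ is therefore never selected once its score is below its own threshold. Since $l$ rounds use $l^2$ batches, the number of batches at $(h,s)$ is at most
$$Y=JR^2+\sum_aG_a^2.$$

Let $q=2^{-R}$ and $\theta=q/(4R^2)$. The variable $J$ is dominated by a geometric variable with parameter $q$, so
$$\mathbb Ee^{2\theta R^2J}\le\frac q{e^{-q/2}-1+q}\le2.$$
Also $2\theta G_a^2\le1$ and $\mathbb EG_a^2\le6$, so $\mathbb Ee^{2\theta G_a^2}\le1+24\theta$. By Cauchy–Schwarz, $\mathbb Ee^{\theta Y}\le e^{1+12\theta A}$.

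Different states are conditionally independent. Multiply over states, iterate the conditioning over $h$, and apply Markov's inequality. ∎

### B.5 Proof of Proposition 5

After shrinking $c_0$, it suffices to treat each summand in (a) and (b) separately. We draw the $\theta_\sigma$ independently from a prior.

We have $\Gamma\le\ell$, and $\Gamma$ is at least the number of wrong cells in any row. Also, $\mathbb E\Gamma\ge c\ell$ implies $\mathbb P(\Gamma\ge c\ell/2)\ge c/2$, so such a bound on the mean is enough. Let $n_\sigma$ be the number of pulls in cell $\sigma$.

**The term $A\ell$ in (a).** Take $\theta_\sigma$ uniform. Fix $\sigma$, and halt the algorithm if it is about to exceed $A/(32k)$ pulls in $\sigma$. Let $\mathbb P_a$ be the law of this truncated run given $\theta_\sigma=a$. Let $\mathbb P_\emptyset$ be its law when all arms of $\sigma$ have mean $p_1$. The chain rule gives $\frac1A\sum_a\mathrm{KL}(\mathbb P_\emptyset\|\mathbb P_a)\le1/32$.

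By Pinsker's inequality, the truncated run finishes and names $\theta_\sigma$ with probability at most $1/A+1/8$. So the original algorithm is right at $\sigma$ with probability at most $5/8+32k\,\mathbb En_\sigma/A$. The average over cells is at most $3/4$, and $\mathbb E\Gamma\ge\ell/4$.

**The term $\ell\log A$ in (b).** Since $K'\ge\ell$, we may assume $A\ge4$. Use the same prior. Comparing with the law in which all arms of $\sigma$ have mean $p_1$ shows that the mutual information between $\theta_\sigma$ and the data is at most $kn_\sigma/A$. By Fano's inequality, the algorithm is right at $\sigma$ with probability at most $(kn_\sigma/A+\log2)/\log A$. The average over cells is again at most $3/4$.

**The term $K'$.** We argue through the posterior, as in lower bounds for noisy computation (Feige et al., 1994). Let $\theta_\sigma=0$ with probability $1/2$, and otherwise let it be uniform on $\{1,\dots,J\}$.

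- In (a), take $J=1$ and $\tau=nk/(m\ell)$.
- In (b), relabel the arms of each cell so that $0$ and $1$ are the least pulled. Take $J=1$ and $\tau=2nk/(Am\ell)$.
- In (c), take $J=A-1$ and $\tau=2nk/(Am\ell)$.

In each case $\tau\le2c_0K'/\ell$.

The likelihood of a transcript factorizes over cells, even for adaptive algorithms. So the $\theta_\sigma$ are independent given the transcript and the algorithm's random bits. The posterior odds of $\theta_\sigma\neq0$ are $\Lambda_\sigma=\frac1J\sum_j\Lambda_{\sigma,j}$, where $\Lambda_{\sigma,j}$ is the likelihood ratio of $\theta_\sigma=j$ to $\theta_\sigma=0$.

This ratio involves only arms $0$ and $1$ in (a) and (b), and only arm $j$ in (c). Given $\theta_\sigma=0$, each such pull adds at most $k$ to $-\log\Lambda_{\sigma,j}$ in expectation. By Jensen's inequality, the average over cells of $\mathbb E[-\log\Lambda_\sigma;\,\theta_\sigma=0]$ is at most $\tau$. Moreover, $\mathbb E[\Lambda_\sigma\mid\theta_\sigma=0]=1$ and $|\log t|\le-\log t+2t$. So the average of $\mathbb E[|\log\Lambda_\sigma|;\,\theta_\sigma=0]$ is at most $\tau+1$.

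Call $\sigma$ *open* if $|\log\Lambda_\sigma|\le4(1+\tau)$. By Markov's inequality, the expected fraction of open cells is at least $1/2-1/4$. Hence, with probability at least $1/8$, there are at least $m\ell/8$ open cells. Condition on such a transcript. The open cells are wrong independently, each with probability at least
$$\frac{\min\{1,\Lambda_\sigma\}}{1+\Lambda_\sigma}\ge\eta:=e^{-5(1+\tau)}.$$
For small $c_0$, we have $20\tau\le\max\{1,\ b^{-1}\log g,\ \ell^{-1}\log(m/\delta)\}$. So one of three cases holds.

1. *$\tau\le1$.* Then the conditional mean of $\Gamma$ is at least $e^{-10}\ell/8$.

2. *$\eta^b\ge1/g$.* Fix a band and a block, and let $o_i$ count the open cells of row $i$ in that block. For each row, these cells are all wrong with probability at least $1/g$, independently over rows. Thin these events to probability exactly $1/g$. The event of row $i$ is then the only one to occur with probability at least $1/(eg)$. So the inner maximum in $\Gamma$ has mean at least $\sum_io_i/(eg)$. Summing over blocks and averaging over the $m/g$ bands, the conditional mean of $\Gamma$ is at least $\ell/(8e)$.

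3. *$\eta^\ell\ge\sqrt{\delta/m}$.* At least $m/16$ rows have at least $\ell/16$ open cells. In each such row, all open cells are wrong with probability at least $\eta^\ell$, independently over rows. Unconditionally,
$$\mathbb P(\Gamma\ge\ell/16)\ge\tfrac18\big(1-e^{-\sqrt{m\delta}/16}\big)\ge\sqrt\delta/256>\delta.\qquad∎$$

### B.6 Proof of Proposition 6

Put $\Delta=C_1\epsilon/(HB)$ with $C_1=256/c_0$. Since $\epsilon\le cH$, we may assume $\Delta\le1/(32B)$. In each construction we show that
$$\|V_1^*-V_1^\pi\|_\infty\ge\Delta B\,\Gamma/16.$$
This exceeds $\epsilon$ when $\Gamma\ge c_0\ell\ge c_0H/8$. Note also that $m\ge S/4$ gives $\log(m/\delta)\ge\frac12\log(S/\delta)$.

**Total variation and Wasserstein.** Let
$$m=g=S-2,\qquad b=\min\{\lfloor H/2\rfloor,\lceil1/\beta\rceil\},\qquad\ell=b\lfloor H/(2b)\rfloor\in[H/4,H/2].$$
Since $b\le2/\beta$ and $g\ge\sqrt S$, we have $K'\ge cK$. Take $p_1=p_2=\beta+1/(8B)$ and $p_0=p_1+\Delta\le3/4$. By (F4), we can take $k=32B\Delta^2/(1+\beta B)$, so $1/k\ge cM(\epsilon)$.

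The states are the $m$ rows, a *gate* and a *goal*. Set $d^p=\rho^p/\alpha$ between the goal and any other state, and $d^p=\rho^p/\beta$ between all other distinct pairs. This is a metric, since $\alpha\le\beta$. For TV it is the discrete metric.

The gate and the goal pay reward $1$ and lead to the goal. Rows pay $0$. At step $h\le\ell$, action $a$ in row $i$ leads to the gate with probability equal to the mean of arm $a$ in cell $(i,h)$, and otherwise stays at $i$. After step $\ell$, this probability is $p_0$ for all actions.

By backward induction, $V^*_h$ equals some $v_h$ on all rows and $v_h+D_h$ on the gate and the goal, with $D_h\ge0$. Indeed, against such a function the adversary moves mass $\beta$ from the gate when the agent is in a row, and mass $\alpha$ from the goal otherwise. It may send this mass to any row, which we call its *target*. Thus
$$D_h=1+(1-\alpha-(p_0-\beta))D_{h+1}\ge1+\big(1-\tfrac5{4B}\big)D_{h+1}.$$
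Since $2\le B\le H$, this gives $D_{h+1}\ge\frac{4B}5(1-e^{-5/8})\ge B/3$ for $h\le\ell$.

Every sequence of targets gives a model $Q\in\mathcal P$ that attains the minima in the Bellman equation for $V^*$. A wrong action at step $h$ loses $\Delta D_{h+1}$ in that equation. Telescoping,
$$V_1^*(s)-V_1^\pi(s)\ge V_1^*(s)-V_1^{\pi,Q}(s)\ge\frac{\Delta B}3\,\mathbb E^{\pi,Q}[\text{number of wrong cells visited}].$$

Start in a row, and let $y_h$ be the probability of being in some row at step $h$. Then $y_{h+1}\ge(1-\frac1{4B})y_h+\alpha(1-y_h)$. Whether $B=H$ or $B=1/\alpha$, this gives $y_h\ge3/4$. While the target is a fixed row $i$, the probability $z_h$ of being at $i$ satisfies
$$z_{h+1}\ge\big(1-\beta-\tfrac1{4B}\big)z_h+\tfrac34\beta.$$

- If $\beta<1/H$, then $B=H$ and there is one block. Starting from $i$, we have $z_h\ge1-\frac5{4H}\cdot\frac H2=\frac38$ for $h\le\ell$.
- If $\beta\ge1/H$, then $1/B\le\beta$. Starting from $i$, we have $z_h\ge3/5$. From any starting row, $z_h\ge\frac35(1-e^{-5/4})\ge\frac38$ once $i$ has been the target for at least $1/\beta$ steps.

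If there are several blocks, then $b\ge1/\beta$. In each block, select a row with the most wrong cells. Keep the odd blocks or the even blocks, whichever contribute at least $\Gamma/2$. For each kept block, target its selected row during that block and the preceding one. Start in the selected row of the first block. The expected number of wrong cells visited is then at least $3\Gamma/16$, as required.

**Chi-square and KL.** Let $b=1$ and $\ell=\lfloor H/4\rfloor$. For type I, let $g=\min\{\lfloor e^\kappa\rfloor,S-1\}\ge e^\kappa/2$. For type II, let $g=1$. Let $m=g\lfloor(S-1)/g\rfloor\ge S/4$. The bounds on $K'$ follow.

The states are the $m$ rows and $S-m$ absorbing sinks with reward $0$. For $j\le\ell$, the dynamics in row $i$ are as follows.

- At step $2j-1$, the next state is uniform on the band of $i$.
- At step $2j$, action $a$ leads to a fixed sink with probability equal to the mean of arm $a$ in cell $(i,j)$, and otherwise stays at $i$.

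After step $2\ell$, rows are absorbing and pay $1$ per step. All other rewards are $0$.

Both balls preserve supports. At step $2j-1$ the adversary may choose any row of the band, because a point mass has chi-square divergence $g-1$ and KL divergence $\log g$ from the uniform law. Let $q(p)$ be the largest Bernoulli parameter in the ball around $p$. Let $p^\pi_{i,j}$ be the mean of the arm that $\pi$ names in cell $(i,j)$. On each band,
$$V_1^\pi=(H-2\ell)\prod_{j\le\ell}\Big(1-\max_{i\in\rm band}q(p^\pi_{i,j})\Big).$$

Suppose that $q(p_{j+1})-q(p_j)\ge\Delta$ for $j=0,1$, and that $q(p_2)\le1/H$. Then $V^*_1\ge3H/8$ on rows. Each column containing a wrong cell of the band has a factor at most $1-\Delta$ times its optimal value. For type II this uses $g=1$. Since $\Delta\Gamma\le1$, some band loses at least $\frac{3H}8(1-e^{-\Delta\Gamma})\ge3\Delta H\Gamma/16$.

It remains to choose the $p_j$.

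*Chi-square.* Take $p_0=1/(16H(1+\rho H))$ and $p_j=(1+16jH\Delta)p_0\le2p_0$. On $[p_0,p_2]$ we have $q(p)=p+\sqrt{\rho p(1-p)}\le1/H$ and $q'\ge1+\frac14\sqrt{\rho/p_0}$. Hence
$$q(p_{j+1})-q(p_j)\ge\Delta\Big(\frac1{1+\rho H}+\sqrt{\frac{\rho H}{1+\rho H}}\Big)\ge\Delta.$$
By (F4), we can take $k=128H\Delta^2/(1+\rho H)$, so $1/k\ge cM(\epsilon)$.

*KL, first choice, for $\rho\le1/(4H)$.* Take $p_j=1/(8H)+2j\Delta\le1/(4H)$. By (F4), $q(p_2)\le2p_2+2\rho\le1/H$. The function $q$ is concave, by the joint convexity of KL, and $q(1)=1$. So its slope on $[p_0,p_2]$ is at least $1-q(p_2)\ge1/2$, which gives the required gaps. We can take $k=256H\Delta^2$.

*KL, second choice, for $\rho\ge\Delta$.* Let $q_j=(j+1)\Delta$, and let $p_j<q_j$ solve $\mathrm{kl}(q_j\|p_j)=\rho$. Then $q(p_j)=q_j$ and $p_0<p_1<p_2$. Since $(1-q_j)\log\frac{1-q_j}{1-p_j}\in[-q_j,0]$,
$$q_je^{-\rho/q_j-1}\le p_j\le q_je^{-\rho/q_j}.$$
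Put $y=\rho/\Delta\ge1$. Bounding each divergence by the symmetrized one gives
$$\mathrm{kl}(p_i\|p_j)\le p_2\log(2p_2/p_0)\le12\Delta\,ye^{-y/3}=:k.$$
Thus $1/k\ge c\rho\Delta^{-2}e^{\rho/(6\Delta)}$.

Finally, $M(6C_1\epsilon)=(6\Delta)^{-2}\big(1/H+\rho e^{\rho/(6\Delta)}\big)$. Up to a constant, the first term dominates if $\rho<\Delta$, and the second dominates if $\rho>1/(4H)$. In between, both choices are available and we take the better one. In all cases $1/k\ge cM(6C_1\epsilon)$. ∎

### B.7 Proof of Theorems 1–5

Since $A\ge2$, the quantity $K+H\log A$ is within a constant factor of $H\log A+H\kappa+\log(S/\delta)$.

For $t\ge1$ we have $M(t\epsilon)\le M(\epsilon)/t^2$, with equality except for KL. So constant factors can be moved into the argument of $M$. For KL and $\epsilon\le H$, the inequalities $1+\kappa\le1+\rho\le e^{\rho H^2/\epsilon}$ also give
$$(1+\kappa)M(\epsilon)\le M(\epsilon/2).\tag{9}$$
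This is why $\kappa$ does not appear in Theorem 3.

*Upper bounds in Theorems 1–4.* Apply Proposition 3 with $R=1$ and accuracy $c\epsilon$. RPVL is correct once $N_{\rm total}\ge SA(K+H\log A)M(c\epsilon)$.

*Upper bound in Theorem 5.* Take $N=\lceil4KM(c\epsilon)/H\rceil$. Take $R=1$ if $K\ge H\log A$, and $R=\lceil\frac14\log_2A\rceil$ otherwise. In both cases $K+R^{-1}H\log A\le4K$, so Proposition 3 applies.

In the first case, the algorithm draws exactly $SAH$ batches. In the second, $R^22^R\le CA/\log A$ and $\log(3/\delta)\le2K\le2H\log A$. By Proposition 4, it then draws at most $CSAH$ batches with probability at least $1-\delta/3$. Stop it, with an arbitrary output, if it is about to exceed this number. The total failure probability is at most $\delta$, and the budget is at most $CSAHN\le C\,SAK\,M(c\epsilon)$.

*Lower bounds.* By Proposition 6, a correct algorithm solves the array problem with at most $N_{\rm total}$ pulls and has $\mathbb P(\Gamma\ge c_0\ell)\le\delta$ on every instance. The reduction preserves non-adaptivity. Proposition 5(b) therefore gives
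$$N_{\rm total}\ge c\,SA(K+H\log A)\,M(C\epsilon)$$
for non-adaptive algorithms, which completes Theorems 1–4. Parts (a) and (c) give the two lower bounds of Theorem 5. ∎
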